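# Undecidable Convergence of the Lin–Fukushima Regularization Method with a Gradient Projection Solver, and Universality of Its Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under MPCC-MFCQ, the Lin–Fukushima regularization of a mathematical program with complementarity constraints (MPCC) has C-stationary limits, but these need not be local minimizers. We ask whether one can recognize when such a spurious limit occurs. We construct a single MPCC with affine data, satisfying MPCC-MFCQ everywhere, for which it is undecidable whether the warm-started method converges from a given rational point to the unique solution or to a spurious point. Here the relaxation parameter decreases at a prescribed geometric rate, and the subproblems are solved by gradient projection with exact projections and nonsummable stepsizes bounded by the parameter. The same holds for the schemes of Scholtes, of Kadrani, Dussault and Benchakroun, and of Kanzow and Schwartz. A second result is independent of the solver: the Lin–Fukushima subproblems of affine MPCCs satisfying MPCC-MFCQ reproduce every one-parameter family of polynomial problems on a box exactly. As a consequence, it is $\exists\mathbb R$-hard to decide whether a spurious limit exists.

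**Key Words:** Complementarity constraints, Relaxation method, Warm start, Undecidability, Existential theory of the reals

**Mathematics Subject Classification:** 65K05, 68Q17, 90C33, 90C60

## 1 Introduction

A *mathematical program with complementarity constraints* (MPCC) is a problem

$$
\begin{aligned}
\min f(x)\quad\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\\
& G_i(x)\ge0,\quad H_i(x)\ge 0,\quad G_i(x)H_i(x)=0\qquad(i=1,\dots,l).
\end{aligned}\tag{1}
$$

We call it *linear* if $f,g,h,G,H$ are affine.

Since (1) violates the usual constraint qualifications, it is often replaced by relaxed problems $R(t)$. These are solved for $t=t_k\downarrow0$, each one starting from the previous result. Such schemes were proposed by Scholtes [17], Lin and Fukushima [15], Kadrani et al. [10], and Kanzow and Schwartz [11]; see [9] for a comparison.

Lin and Fukushima proved that limits of their method are C-stationary under MPCC-LICQ, and M-stationary under an additional second-order condition. Hoheisel, Kanzow and Schwartz [8] obtained C-stationarity under the weaker MPCC-MFCQ. Later work on relaxation and related methods covers inexact solves [12], sequential optimality conditions [2], and the index of the limit point [14].

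These results give properties that a limit must have. They do not determine whether a given run ends at a local minimizer. In an experiment in [8], for instance, the method could converge to an undesirable C-stationary point but is observed to avoid it. One would like to know for which problems this failure *can* happen, and from which starting points it *does* happen. We study both questions for linear MPCCs that satisfy MPCC-MFCQ at every feasible point.

- **Whether failure can happen is decidable, but $\exists\mathbb R$-hard.** By appending variables, linear constraints and linear complementarity pairs, one can add an arbitrary polynomial term $t^2p$ in $t$ and in box-constrained variables to the objective of the Lin–Fukushima subproblems (Theorem 3.1). The spurious limits can therefore form any compact real algebraic set (Corollary 3.2).
- **Whether failure does happen is undecidable**, for one fixed problem whose solution is known (Theorem 4.1 and Corollary 4.6). This result assumes geometrically decreasing $t_k$ and the exact gradient projection solver of Algorithm 1 below. It holds for all four schemes, and every subproblem is solved to local optimality in finitely many steps.

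Both constructions grow out of the second experiment in [8], on the problem `scholtes4`. Its relaxed problems have the solution $(t,t,4t)$. Thus a linear MPCC satisfying MPCC-MFCQ can hold the current relaxation parameter in one of its variables, and further linear constraints can compute with it.

The closest complexity result that we know is due to Goldberg, Papadimitriou and Savani [6]: finding the fixed point or equilibrium selected by a homotopy method is PSPACE-complete. We are not aware of an earlier undecidability result for relaxation methods. Piecewise affine maps are known to simulate Turing and counter machines [13, 4]. We use this idea, but here the map has to be produced by a descent method on a fixed linear MPCC.

Other universality theorems in optimization concern parametric stationary point sets [7] and polynomial bilevel programs [5]. We take the idea of replacing products by reciprocals from Abrahamsen, Adamaszek and Miltzow [1]. Describing a union of polyhedra through its convex hull goes back to Balas [3].

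Section 2 collects definitions and states the algorithm. Section 3 treats the relaxed problems, and Section 4, which is independent of Section 3, proves undecidability. Section 5 discusses the scope of the results.

Throughout, $\|\cdot\|$, $\operatorname{dist}$ and $\operatorname{Proj}$ refer to the Euclidean norm. We write $0\le a\perp b\ge0$ for $a,b\ge0$, $ab=0$. A *stationary point* of a nonlinear program is a feasible point with KKT multipliers, and a *solution* is a global minimizer.

## 2 Preliminaries

**Definition 2.1** A feasible point $x$ of (1) satisfies *MPCC-MFCQ* if

(a) the gradients of all $h_i$ and of those $G_i,H_i$ that vanish at $x$ are linearly independent, and

(b) some vector $d$ orthogonal to these gradients satisfies $\nabla g_i(x)^Td<0$ whenever $g_i(x)=0$.

**Definition 2.2** Let $x$ be feasible for (1). Consider multipliers with $\lambda\ge0$ and

$$\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu-\nabla G(x)\gamma-\nabla H(x)\nu=0,$$

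where every constraint function that is nonzero at $x$ has multiplier zero. The point $x$ is *C-stationary* if such multipliers exist with $\gamma_i\nu_i\ge0$ for all $i$. It is *M-stationary* if they exist with $\gamma_i\nu_i=0$ or $\gamma_i,\nu_i>0$ for each $i$.

Local minimizers that satisfy MPCC-MFCQ are M-stationary; see [8, Section 2] and the references there.

The relaxed problem $R(t)$, with feasible set $X(t)$, replaces the complementarity conditions by $(G_i(x),H_i(x))\in C(t)$. The set $C(t)$ consists of the following pairs $(a,b)$.

| Scheme | Conditions |
|---|---|
| Lin–Fukushima | $ab\le t^2\le(a+t)(b+t)$ |
| Scholtes (with parameter $t^2$) | $a,b\ge0,\ ab\le t^2$ |
| Kadrani et al. | $a,b\ge-t,\ (a-t)(b-t)\le0$ |
| Kanzow–Schwartz | $a,b\ge0,\ \min\{a,b\}\le t$ |

In each case $C(t)=tC(1)$ is closed.

For the Lin–Fukushima scheme, subtracting the two inequalities gives $a+b\ge-t$. Hence $a+t$ and $b+t$ are positive, and the arithmetic-geometric mean inequality yields $a+b\ge0$. It follows that the two inequalities are never active together, and that $a,b>0$ when $ab=t^2$; compare [8, Section 3].

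**Algorithm 1** (Relaxation method with gradient projection)

*Input:* a point $x^0$, parameters $t_0>t_1>\dots$ tending to zero, and stepsizes $s_{k,i}\in(0,t_k]$ with $\sum_is_{k,i}=\infty$ for each $k$.

For $k=1,2,\dots$, set $x^{k,0}=x^{k-1}$ and compute

$$x^{k,i+1}\in\operatorname{Proj}_{X(t_k)}\big(x^{k,i}-s_{k,i}\nabla f(x^{k,i})\big),\qquad i=0,1,\dots,$$

until $x^{k,i+1}=x^{k,i}$. Call this point $x^k$.

This is the warm-started framework of [8, Section 5], with the stopping tolerances removed and the inner solver specified.

We need two results from the theory of computation. First, $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of real polynomial systems. It contains NP.

**Theorem 2.3** ([1]) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $w_i=1$, $w_i+w_j=w_k$, $w_iw_j=1$ has a solution in $[1/2,2]^n$.*

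Second, a *two-counter machine* has two nonnegative integer counters and finitely many states, one of which is halting. Every other state carries an instruction for one of the counters. The instruction is either "increase it and go to $q'$" or "if it is positive, decrease it and go to $q'$; otherwise go to $q''$".

**Theorem 2.4** ([16, Chapter 14]) *For every recursively enumerable set $U\subseteq\mathbb N$, there is a two-counter machine that halts from the counter values $(2^n,0)$ if and only if $n\in U$.*

## 3 Universality of the Relaxed Problems

This section concerns the Lin–Fukushima scheme. Its two hyperbolas are translates of each other by $(t,t)$. Once a variable $\theta$ equals $t$, we can therefore impose both $y\le t^2/\ell$ and $y\ge t^2/\ell$ for a positive affine function $\ell$. This gives exact arithmetic.

**Theorem 3.1** *Let $(P)$ be a linear MPCC in the variable $u$, with objective $f$, whose inequality constraints confine a subvector $w$ of $u$ to a compact box $W$. Let $p(w,t)$ be a polynomial. Then there are a linear MPCC $(P')$ in $u$ and additional variables, and a continuous rational map $\Gamma(u,t)=(u,\dots)$ defined for $w\in W$ and $t\in[0,1/4]$, with the following properties.*

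*(a) For $t\in(0,1/4]$, the stationary points of the Lin–Fukushima relaxation of $(P')$ are exactly the points $\Gamma(u,t)$ for which $u$ is stationary for*

$$\min\ f(u)+t^2p(w,t)\quad\text{s.t. the Lin–Fukushima constraints of }(P).\tag{2}$$

*The same correspondence holds for local minimizers.*

*(b) If $(P)$ satisfies MPCC-MFCQ at every feasible point, so does $(P')$.*

*(c) If $u$ is feasible for $(P)$, then $\Gamma(u,0)$ is feasible for $(P')$. It is a solution if and only if $u$ is, and it is M-stationary only if $u$ is.*

*(d) For rational data and bounded degree of $p$, the problem $(P')$ can be computed in polynomial time.*

In particular, if $f=0$ and the box is the only constraint, we obtain the family of problems $\min_{w\in W}p(w,t)$.

**Proof.** *Step 1: Evaluating $p$ by reciprocals.* Using $4ab=(a+b)^2-(a-b)^2$, write

$$v_j=A_j(w,t,v_1,\dots,v_{j-1})^2\quad(1\le j<q),\qquad p=A_q(w,t,v_1,\dots,v_{q-1})$$

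with affine functions $A_j$. Let $B$ bound all $v_j$ on $W\times[-\frac14,\frac14]$. Choose $N\ge2$ such that $N^2\ge2(B+1)$ and $|A_j|\le N/2$ on $W\times[-\frac14,\frac14]\times[-1,B+1]^{j-1}$.

Introduce variables $\theta$ and $z_j\in Z_j$, where

$$Z_j=\big[1-(B+1)/N^2,\ 1+1/N^2\big]\quad(j<q),\qquad Z_q=[\tfrac12,\tfrac32].$$

Put $\hat A_j=N^{-1}A_j\big(w,\theta,N^2(1-z_1),\dots,N^2(1-z_{j-1})\big)$ and

$$\ell_j=1-\hat A_j\ \ (1\le j<q),\qquad \ell_q=1,\qquad \ell_j'=1+\hat A_j\ \ (1\le j\le q),\qquad \ell_0=2-z_q.$$

For $w\in W$, $|\theta|\le\frac14$ and $z_j\in Z_j$, these functions and the $z_j$ take values in $[\frac12,\frac32]$. Define

$$\varrho_j=\frac1{\ell_j}+\frac1{\ell_j'}-\frac2{z_j}\qquad(j=1,\dots,q).$$

For $\theta=t$, the triangular system $\varrho=0$ has a unique solution $z(w,t)$, given by $z_j=1-v_j/N^2$ for $j<q$ and $z_q=2\ell'_q/(1+\ell'_q)$. Each component lies in the interior of $Z_j$, and at this solution

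$$2N/\ell_0=2N+p(w,t).\tag{3}$$

*Step 2: The problem $(P')$.* Let $K\ge1$ bound the absolute values of the coefficients of all $\ell_j,\ell'_j$. Define weights recursively by

$$M_j=10K\Big(N+\sum_{i>j}M_i\Big)\qquad(j=q,\dots,0).$$

For each entry $\ell$ of the list $\ell_j,\ell_j',z_j$ $(j=1,\dots,q)$, introduce two variables $y_\ell^-,y_\ell^+$. For $\ell_0$, introduce only $y^+_{\ell_0}$. Set

$$E_j^+=y^+_{\ell_j}+y^+_{\ell_j'}-2y^-_{z_j},\qquad E_j^-=2y^+_{z_j}-y^-_{\ell_j}-y^-_{\ell_j'}.$$

With further variables $a,b,e_1,\dots,e_q$, problem $(P')$ minimizes

$$f(u)-M_0\theta+\sum_{j=1}^qM_je_j+2Ny^+_{\ell_0}$$

subject to the constraints of $(P)$ and

$$
\begin{gathered}
0\le a\perp b\ge0,\qquad \theta\le a,\qquad\theta\le b,\qquad\theta\ge-\tfrac14,\qquad z_j\in Z_j,\qquad e_j\ge E_j^\pm,\\
0\le\ell\perp y_\ell^-\ge0,\qquad 0\le\ell-\theta\perp y_\ell^+-\theta\ge0 .
\end{gathered}
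$$

Under the assumptions of (d), there are polynomially many coefficients, each of polynomial bit length. This proves (d).

In the relaxed problem we have $\theta\le\min\{a,b\}\le t$. After division by positive factors, the last two families of constraints confine each $y$-variable to an interval of positive length. The upper end for $y_\ell^-$ and the lower end for $y_\ell^+$ are

$$U_\ell=\frac{t^2}{\ell},\qquad L_\ell=\theta-t+\frac{t^2}{\ell-\theta+t}.$$

Both equal $t^2/\ell$ when $\theta=t$. Define $\Gamma(u,t)$ by

$$\theta=a=b=t,\qquad z=z(w,t),\qquad y_\ell^\pm=t^2/\ell,\qquad e=0.$$

By (3), its objective value is

$$f(u)+t^2p(w,t)-M_0t+2Nt^2.\tag{4}$$

*Step 3: For fixed feasible $u$, every stationary point of the relaxed problem in the remaining variables equals $\Gamma(u,t)$.*

Let $\alpha_j^\pm\ge0$ be the multipliers of $e_j\ge E_j^\pm$, so that $\alpha_j^++\alpha_j^-=M_j$. In the function

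$$f(u)-M_0\theta+\sum_j(\alpha_j^+E_j^++\alpha_j^-E_j^-)+2Ny^+_{\ell_0},$$

each $y^+_\ell$ has a nonnegative coefficient and each $y^-_\ell$ a nonpositive one. The absolute value of the coefficient must be the multiplier of the bound $L_\ell$ or $U_\ell$, and the opposite bound has multiplier zero.

Let $\Psi(u,\theta,z)$ be this function after substituting $y^+_\ell=L_\ell$ and $y^-_\ell=U_\ell$. The remaining KKT conditions say that $(\theta,a,b,z)$ is stationary for $\Psi$ under the constraints on these variables alone.

We have $|\partial_\theta U_\ell|,|\partial_\theta L_\ell|\le2K$, so

$$\partial_\theta\Psi\le-M_0+8K\sum_{j\ge1}M_j+4KN<0.\tag{5}$$

Thus the multipliers $\lambda_a,\lambda_b\ge0$ of $\theta\le a$ and $\theta\le b$ are not both zero. Stationarity in $(a,b)$ gives

$$(\lambda_a,\lambda_b)=\delta^+(b,a)-\delta^-(b+t,a+t)$$

with multipliers $\delta^\pm\ge0$, at most one of which is positive. Hence $\delta^+>0$, so $ab=t^2$ and $\lambda_a,\lambda_b>0$. It follows that $\theta=a=b=t$.

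For $\theta=t$ and $\beta_j=\alpha_j^+-\alpha_j^-$, we have

$$\Psi=f(u)-M_0t+t^2\Big(\sum_j\beta_j\varrho_j+\frac{2N}{\ell_0}\Big).$$

Since $|\beta_i|\le M_i$ for $i>j$,

$$\Big|t^{-2}\partial_{z_j}\Psi-\frac{2\beta_j}{z_j^2}\Big|\le8K\Big(N+\sum_{i>j}M_i\Big)=\frac45M_j,\qquad\text{while}\qquad\frac2{z_j^2}\ge\frac89.\tag{6}$$

Feasibility gives $e_j\ge t^2|\varrho_j|$, and $\alpha_j^\pm>0$ implies $e_j=\pm t^2\varrho_j$. Therefore $\varrho_j\ne0$ implies $\beta_j=M_j\operatorname{sign}\varrho_j$.

Suppose that $j$ is the first index with $\varrho_j\ne0$. By (6), $\partial_{z_j}\Psi$ has the sign of $\varrho_j$, which is the sign of $z_j-z_j(w,t)$. Moving $z_j$ towards $z_j(w,t)\in Z_j$ is then a feasible descent direction, a contradiction.

Hence $z=z(w,t)$ and $e=0$. The inequalities $E_j^\pm\le0$ force all $y$-variables occurring in them to equal $t^2/\ell$. The same value is forced on $y^+_{\ell_0}$ by its positive coefficient. This proves the claim.

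*Step 4: Proof of (a).* By Step 3, a stationary point of the whole relaxed problem has the form $\Gamma(u,t)$. There $\nabla_z\Psi=0$, because $z$ is interior. Along $z=z(w,t)$ the function $\Psi$ equals (4), so the chain rule gives $\nabla_u\Psi=\nabla_u(f+t^2p)$. Thus $u$ is stationary for (2).

Conversely, let $u$ be stationary for (2). Solve $\nabla_z\Psi=0$ successively for $\beta_q,\dots,\beta_1$. Estimate (6) gives $|\beta_j|\le\frac9{10}M_j$. Put

$$\alpha_j^\pm=(M_j\pm\beta_j)/2,\qquad \lambda_a=\lambda_b=t\delta^+=-\tfrac12\partial_\theta\Psi .$$

These numbers are positive, the last ones by (5). Together with the multipliers of (2) and the bound multipliers from Step 3, they make $\Gamma(u,t)$ stationary.

For local minimizers, consider again the problem with $u$ fixed. It has a solution: one may fix $a=b=t$ and $e_j=\max\{E_j^+,E_j^-\}$, and the other variables range over a compact set.

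This problem also satisfies the standard Mangasarian–Fromovitz condition. For $(a,b,\theta)$ use the direction

- $(2,2,1)$ if $ab<t^2$,
- $(-1,-1,-2)$ if $ab=t^2$ and $\theta>-\frac14$,
- $(-1,-1,1)$ if $ab=t^2$ and $\theta=-\frac14$.

Then choose inward directions for $z$, $y$ and $e$, in this order and sufficiently large.

By Step 3, $\Gamma(u,t)$ is therefore the only local minimizer for fixed $u$, and it is a global one. Since $\Gamma$ is continuous and has the value (4), the local minimizers correspond as claimed.

*Step 5: Proof of (b) and (c).* At a feasible point of $(P')$, we have $\theta\in[-\frac14,0]$ and $\ell,\ell-\theta>0$. Hence $y_\ell^-=0$ and $y_\ell^+=\theta$. Each new vanishing complementarity function contains a variable that occurs in no other one, so linear independence is preserved.

Extend a direction for $(P)$ by $d_a=d_b=d_{y^-_\ell}=0$ and $d_\theta=d_{y^+_\ell}=-\frac18-\theta$, an inward direction for $z$, and sufficiently large $d_{e_j}$. This proves (b).

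Since $e_j\ge2\theta$, the objective of $(P')$ is at least

$$f(u)+\Big(2N+2\sum_{j\ge1}M_j-M_0\Big)\theta\ge f(u).$$

The feasible point $\Gamma(u,0)$ attains $f(u)$, which gives the statement on solutions. Finally, $u$ enters the new constraints only through the positive functions $\ell$ and $\ell-\theta$, whose multipliers vanish. Multipliers for M-stationarity in $(P')$ therefore restrict to such multipliers for $(P)$. □

Call a point a *spurious limit* if it is a limit of local minimizers of $R(t_k)$ for some $t_k\downarrow0$, but is not a local minimizer of the MPCC.

**Corollary 3.2** *Let $V$ be the intersection of a real algebraic set with a compact box. There is a linear MPCC satisfying MPCC-MFCQ everywhere such that a coordinate projection maps its set of spurious Lin–Fukushima limits homeomorphically onto $V$. No spurious limit is M-stationary, and all other limits of local minimizers are solutions.*

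*For rational linear MPCCs satisfying MPCC-MFCQ everywhere, the existence of a spurious Lin–Fukushima limit is decidable and $\exists\mathbb R$-hard.*

**Proof.** Write $V=\{w\in W\mid \pi(w)=0\}$, where the box $W$ has nonempty interior and the polynomial $\pi$ satisfies $0\le\pi\le1$ on $W$. Let $(P)$ be

$$\min\ \zeta-s\quad\text{s.t.}\quad\zeta\ge0,\quad\zeta\ge-\tfrac\xi2,\quad-2\le\xi\le1,\quad w\in W,\quad0\le\tfrac{s+\xi}2\perp\tfrac{s-\xi}2\ge0.$$

To verify MPCC-MFCQ, move $(\xi,s)$ towards the origin, move $w$ inwards, and increase $\zeta$ sufficiently.

The optimal value is $-1$, attained for $\xi\in\{-2,1\}$. At $\xi=s=\zeta=0$, all multipliers satisfy $(\gamma,\nu)=(-1-\lambda/2,\,-1+\lambda/2)$ for some $\lambda\in[0,1]$. These points are therefore not M-stationary.

Apply Theorem 3.1 to the subvector $(\xi,w)$ with

$$p=\tfrac1{100}\,(t-\pi(w))\,\xi(1-\xi)(2+\xi).$$

Eliminating $s$ and $\zeta$ from (2) leaves the objective

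$$\Phi(\xi,w)=-\sqrt{\xi^2+4t^2}+\max\{0,-\xi/2\}+t^2p.$$

The second $\xi$-derivative of the first term is at most $-0.4t^2$, and that of the last term is at most $0.1t^2$. Thus $\Phi$ is strictly concave in $\xi$ on $[-2,0]$ and on $[0,1]$. Local minimizers must have $\xi\in\{-2,0,1\}$, and at these values $\Phi$ does not depend on $w$.

The $\xi$-derivative is positive at $-2$ and negative at $1$, so both values give local minimizers for every $w$. At $\xi=0$, the left derivative is negative and the right derivative is $t^2(t-\pi(w))/50$. By strict concavity, $(0,w)$ is a local minimizer exactly when $\pi(w)<t$. Letting $t\downarrow0$ and using Theorem 3.1 proves the first part.

Hardness follows by taking for $\pi$ a scaled sum of squared residuals of the system in Theorem 2.3. Decidability follows from the Tarski–Seidenberg theorem, because the existence of a spurious limit is a first-order statement over the reals. □

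## 4 Undecidability of Convergence

We now turn to the point that the algorithm actually selects.

**Theorem 4.1** *Fix one of the four schemes, rational numbers $0<\sigma_1\le\sigma_2<1$ and $t_0\in(0,1]$, and a recursively enumerable set $U\subseteq\mathbb N$. There are a linear MPCC with rational data and a computable sequence of rational points $x^0(n)$ with the following properties.*

*(a) MPCC-MFCQ holds at every feasible point, and there is a unique solution $x^*\neq0$. The origin is M-stationary, but the segment from $0$ to $x^*$ is feasible and $f$ decreases strictly along it.*

*(b) Run Algorithm 1 from $x^0(n)$ with any parameters satisfying $\sigma_1\le t_{k+1}/t_k\le\sigma_2$ and any admissible stepsizes. Then all projections are unique, and each inner loop ends after finitely many steps at a local minimizer of $R(t_k)$. Moreover,*

$$x^k\to x^*\quad\text{if }n\in U,\qquad x^k\to0\quad\text{if }n\notin U.$$

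The idea is to place one sloping polyhedron in $X(t)$ for each transition of a counter machine. The inner loop slides to the bottom of the current polyhedron. Reducing $t$ makes that point infeasible, and the next projection lands at the top of the polyhedron for the next transition. The same projection updates the counters.

### 4.1 The construction

**Properties of the scheme.** For the Lin–Fukushima and Scholtes schemes, put

$$c=(\tfrac12,2),\qquad c'=(2,\tfrac12),\qquad\varphi(a,b)=\min\Big\{2a,\ 2b,\ \frac{2a+b}3,\ \frac{a+2b}3\Big\}.$$

For the other two, put $c=(1,2)$, $c'=(2,1)$ and $\varphi(a,b)=\min\{a,b\}$.

In each case $C(1)$ contains $c$, $c'$ and all points $(y,0)$ with $y\ge1$. The function $\varphi$ is positively homogeneous, is 2-Lipschitz in the maximum norm, and is nonpositive when $ab=0$. Direct substitution gives, for $\beta\in[0,1]$ and $\lambda\ge0$,

$$\varphi\big((1-\beta)c+\beta c'\big)\ge1+\tfrac12\min\{\beta,1-\beta\},\qquad\varphi\big(c+(\lambda,0)\big)\ge1+\tfrac12\min\{\lambda,1\}.\tag{7}$$

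Finally, $\varphi\le1$ on $C(1)$. This is clear for the last two schemes. For the first two, suppose that $\varphi(a,b)>1$ with $a\le b$. If $a\ge1$, then $b>1$ and $ab>1$. Otherwise $\frac12<a<1$, and $ab>a(3-2a)>1$.

**The machine.** Take the machine for $U$ from Theorem 2.4, and set

$$d=\frac{\sigma_1}2,\qquad\omega=\frac{2(1+d^2)}{1+4d^2}>1.$$

A positive vector $v\in\mathbb R^4$ *encodes* the counter values $(n_1,n_2)$ if

$$\omega^{n_1-1}<v_1/v_2<\omega^{n_1},\qquad\omega^{n_2-1}<v_3/v_4<\omega^{n_2}.\tag{8}$$

We rewrite the machine as a directed graph with state set $Q$ and halting state $q_*$. Each transition $j$ has an index $i(j)\in\{0,\dots,4\}$. It multiplies $v_{i(j)}$ by $\omega$, and it is *idle* if $i(j)=0$. A nonhalting state has one or two outgoing transitions. If it has two, the machine takes the one with the smaller value $v_{i(j)}$.

Increasing the first counter is a single transition with index 1. A test of the first counter consists of two transitions with indices 2 and 1. By (8), index 2 is chosen exactly when $n_1>0$, and it decreases $n_1$. Index 1 is chosen when $n_1=0$, and we follow it by an extra transition with index 2 to restore this value. The second counter uses indices 3 and 4 in the same way. Ties never occur.

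By inserting idle transitions, we arrange that the graph has no cycles of length one or two. We also arrange that the initial state has a single outgoing transition and is the target of a transition $j_0$.

Let $D_j$ be the diagonal $4\times4$ matrix with entry $2d$ in position $i(j)$ and entry $d$ elsewhere. For an idle transition, $D_j=dI$. We add a symbol $*$ to the set of transitions and regard $q_*$ as both its source and its target.

**The polyhedra.** Consider vectors $m$ with the following components:

- scalars $\theta$ and $r$, and a pair $(y,\eta)$;
- a *label pair* $(a_j,b_j)$ for each transition $j$, including $*$;
- a vector $u\in\mathbb R^Q$;
- a *register* $v^q\in\mathbb R^4$ for each $q\in Q$.

We write $e_y,e_r,e_q$ for the unit vectors belonging to $y,r,u_q$. Let $B\ge1$ be an integer, to be fixed in Lemma 4.5. For a transition $j\ne*$ from $q$ to $q'$, let $P_j$ be the polytope given by

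$$
\begin{gathered}
\theta=1,\qquad0\le r\le1,\qquad(y,\eta)=c,\qquad u=B\big(re_q+(1-r)e_{q'}\big),\\
v^q\in[-1,1]^4,\qquad v^{q'}=D_jv^q,\qquad\text{all other registers zero},
\end{gathered}
$$

with label pair $j$ equal to $c'$ and all other label pairs equal to $c$. Let $P_*$ be the ray

$$\theta=r=1,\qquad y\ge1,\qquad\eta=0,\qquad u=Be_{q_*},\qquad\text{all registers zero},$$

with label pair $*$ equal to $c'$ and all others equal to $c$. Because of the labels, any two of these sets have distance at least 2.

Let $\mathcal K$ be the convex cone generated by these sets and $e_y$. It is a rational polyhedral cone. Let $\psi(m)$ be the distance from $m$ to $\mathcal K$ in the maximum norm. By linear programming duality, $\psi$ is a maximum of finitely many rational linear forms.

A nearest point of $\mathcal K$ to $m$ can be written as

$$\vartheta\sum_j\beta_jm_j+\lambda e_y,\qquad\vartheta,\lambda,\beta_j\ge0,\quad\sum_j\beta_j=1,\quad m_j\in P_j,\tag{9}$$

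where $m_*$ is the vertex of $P_*$. Its $j$th label pair is $\vartheta((1-\beta_j)c+\beta_jc')$. Hence (7) gives

$$\vartheta\big(1+\tfrac12\min\{\beta_j,1-\beta_j\}\big)\le\varphi(a_j,b_j)+2\psi(m)\qquad\text{for every }j.\tag{10}$$

**The MPCC.** The variables are $x=(z,m)$, with one further scalar $z$. For an integer $\Lambda\ge1$, to be fixed after $B$, the problem is

$$
\begin{aligned}
\min\quad&f(x)=\tfrac15F(x),\qquad\text{where }F(x)=-z+\tfrac1{10}(2r-y),\\
\text{s.t.}\quad&z\le\Lambda\big(\theta-7\psi(m)\big)+\tfrac1{10}r,\qquad y\le1,\\
&0\le y\perp\eta\ge0,\qquad0\le a_j\perp b_j\ge0\quad\text{for all }j.
\end{aligned}\tag{11}
$$

The constraint on $z$ stands for finitely many homogeneous linear inequalities, so (11) is a linear MPCC.

**Lemma 4.2** *Problem (11) has the properties in Theorem 4.1(a), with $x^*=(0,e_y)$.*

**Proof.** The complementarity functions are distinct coordinates. For MPCC-MFCQ, take $d_y=-1$ if $y=1$, take $d_z$ sufficiently negative, and let all other components be zero.

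Suppose that $x$ satisfies the constraint on $z$ and that $a_*b_*=0$. Then (10) gives $\vartheta\le2\psi(m)$, so $\theta\le3\psi(m)$. Also $r\ge-\psi(m)$. Therefore

$$F(x)\ge\big(4\Lambda-\tfrac1{10}\big)\psi(m)-\tfrac1{10}y.\tag{12}$$

On the feasible set, this is at least $-\frac1{10}$. Equality requires $\psi(m)=\vartheta=0$, $y=1$ and $z=0$, that is, $x=x^*$. The points $\tau x^*$ with $\tau\in[0,1]$ are feasible, and $F(\tau x^*)=-\tau/10$.

By (12), the origin also minimizes $f$ subject only to the constraint on $z$ and $a_*=y=0$. The multipliers of this linear program, extended by zero, prove M-stationarity. □

### 4.2 The steps of the algorithm

Fix $t\in(0,1]$ and divide all variables by $t$. The set $\tilde X=X(t)/t$ is described by the same constraint on $z$, by $y\le1/t$, and by the requirement that all pairs lie in $C(1)$. A step from $\bar x$ projects

$$\hat x=(\hat z,\hat m)=\bar x-s\nabla F,\qquad s=\frac{s_{k,i}}{5t}\in(0,\tfrac15],$$

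onto $\tilde X$. Put

$$S_j=P_j\cap\{y\le1/t\},\qquad S=\bigcup_jS_j,\qquad T_j=S_j\cap\{r=1\},\qquad T=\bigcup_jT_j.$$

For $m\in S$, the point $(\Lambda+r/10,\,m)$ belongs to $\tilde X$. We call it the *lift* of $m$.

**Lemma 4.3** *For all sufficiently large $\Lambda$, independently of $t$, the following holds. If $(z,m)\in\tilde X$, if $m'$ is a nearest point of $S$ to $m$, and if $(z',m')$ is its lift, then*

$$z'-z\ge10\,\|m-m'\|.\tag{13}$$

**Proof.** Write $\psi=\psi(m)$ and $\Delta=1-\theta+7\psi$, and use the representation (9). By (10), $\theta\le\vartheta+\psi\le1+3\psi$. It follows that

$$\Delta\ge|1-\theta|+\psi\ge|1-\vartheta|.$$

We show that $\operatorname{dist}(m,S)\le\kappa\Delta$. The constant $\kappa$ and all constants in $O(\cdot)$ are independent of $m$, $t$ and $\Lambda$. Since $y\le1/t$, the distances from $m$ to $P_*$ and to $S_*$ are equal.

First let $\Delta$ be smaller than a sufficiently small constant. Then $\vartheta\ge\frac12$, and (10) gives $\min\{\beta_j,1-\beta_j\}\le12\Delta$ for all $j$. As the $\beta_j$ sum to one, some $\beta_j$ is at least $1-12\Delta$. Hence

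$$m=m_j+\lambda e_y+O(\Delta).$$

If $j=*$, the claim follows. Otherwise $(y,\eta)=c+(\lambda,0)+O(\Delta)$ lies in $C(1)$, so (7) gives $\min\{\lambda,1\}=O(\Delta)$. Thus $\lambda=O(\Delta)$, and the claim follows again.

If $\Delta$ is not smaller than that constant, then $m=\lambda e_y+O(1+\Delta)$. Its distance to $P_*$ is $O(1+\Delta)=O(\Delta)$.

Finally, $z\le\Lambda-\Lambda\Delta+r/10$, so $z'-z\ge(\Lambda/\kappa-\frac1{10})\|m-m'\|$. It suffices to take $\Lambda\ge11\kappa$. □

The next two lemmas use the following comparison. Let $x=(z,m)$ be a projection of $\hat x$ onto $\tilde X$, let $x'=(z',m')\in\tilde X$, and let $L>0$. Then

$$z'-z\ge L\|m-m'\|\quad\text{and}\quad L(\hat z-z')\ge\|m'-\hat m\|\qquad\Longrightarrow\qquad x=x'.\tag{14}$$

Indeed, the two inequalities give $(x'-\hat x)^T(x-x')\ge0$, and hence $\|x-\hat x\|^2\ge\|x'-\hat x\|^2+\|x-x'\|^2$.

Call the lift of $m\in S_j$ an *end point* if $j\ne*$ and $r=0$, or if $j=*$ and $y=1/t$.

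**Lemma 4.4** *Started from the lift of a point of $S_j$, the inner loop has unique projections and stops after finitely many steps at the end point over $S_j$ with the same registers. Every end point is a local minimizer of $F$ on $\tilde X$.*

**Proof.** Let $\bar x$ be the lift of $\bar m\in S_j$, and let $x$ be a projection of $\hat x$. Since $\bar x\in\tilde X$ and $\|\nabla F\|\le1.1$, we have $\|x-\bar x\|\le2.2s$.

Choose $x'=(z',m')$ as in Lemma 4.3. Then $\|m'-\bar m\|\le4.4s<1$, so $m'\in S_j$. Moreover,

$$\hat z-z'=s+\tfrac1{10}(\bar r-r')\ge\tfrac s2,\qquad\|m'-\hat m\|\le5s.$$

Now (13) and (14), with $L=10$, give $x=x'$.

Thus $x$ is the unique minimizer of $sF+\frac12\|\cdot-\bar x\|^2$ on the convex set of lifts of $S_j$. On that set, $F=-\Lambda+(r-y)/10$. The registers therefore stay unchanged, and

$$r=\max\Big\{0,\ \bar r-\frac{s/10}{2B^2+1.01}\Big\}\quad(j\ne*),\qquad y=\min\Big\{\frac1t,\ \bar y+\frac s{10}\Big\}\quad(j=*).$$

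Since the stepsizes are not summable, the end point is reached after finitely many steps, and the loop stops exactly there.

For any $x\in\tilde X$ near an end point, the point $x'$ of Lemma 4.3 lies over the same $S_j$, and (13) gives $F(x)\ge F(x')$. The end point minimizes $F$ over the lifts of $S_j$, so it is a local minimizer. □

**Lemma 4.5** *The integers $B$ and $\Lambda$ can be chosen so that the following holds. Suppose that $x^{k-1}/t_{k-1}$ is an end point over $S_j$, and let $q$ be the target of $j$. If $q\ne q_*$, suppose also that the register $v^q$ encodes a pair of counter values.*

*Then the first projection for $t=t_k$ is unique. It is the lift of a point of $T_{j'}$, where $j'$ is the next transition of the machine, or $j'=*$ if $q=q_*$. For $j'\ne*$, the register at the target of $j'$ encodes the updated counter values.*

**Proof.** Write $x^{k-1}/t_{k-1}=(z^\circ,m^\circ)$ and $\rho=t_{k-1}/t_k\in[1/\sigma_2,1/\sigma_1]$. In the new scaling,

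$$\hat z=\rho z^\circ+s\ge\Lambda/\sigma_2,\qquad\hat m=\rho m^\circ-\tfrac s{10}(2e_r-e_y).$$

*Step 1: The nearest point of $T$ to $\hat m$.* The $u$-component of $\hat m$ is $\rho Be_q$. If $j'$ has a source other than $q$, this component alone gives

$$\operatorname{dist}(\hat m,T_{j'})^2\ge B^2(\rho^2+1).$$

If $j'$ has source $q$, the $u$-component contributes $B^2(\rho-1)^2$. The other components contribute at most a constant $C_0$ that depends only on the graph and on $\sigma_1$. Indeed, they are bounded independently of $B$ and $t$, except for $\hat y$ when $j=*$. In that case $\hat y=1/t+s/10$, and $T_*$ contains a point with $y=1/t$.

Fix $B$ with $B^2\ge C_0$. For transitions with source $q$, we obtain

$$\operatorname{dist}(\hat m,T_{j'})^2\le B^2\big((\rho-1)^2+1\big)<B^2\rho^2.\tag{15}$$

Hence only these transitions can be nearest. If $q=q_*$, the nearest point is unique and lies in the convex set $T_*$.

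Let $q\ne q_*$, let $v$ be the register $v^q$ of $m^\circ$, and let $j'$ lead from $q$ to $q'$. As there are no short cycles, the register of $\hat m$ at $q'$ is zero. Projection onto $T_{j'}$ therefore minimizes

$$\|\xi-\rho v\|^2+\|D_{j'}\xi\|^2\qquad\text{over }\xi\in[-1,1]^4.$$

Since $\|v\|_\infty\le2d=\sigma_1$, the minimizer is $\xi=\rho(I+D_{j'}^2)^{-1}v$. The new register at $q'$ is $D_{j'}\xi$. Up to the common factor $\rho d/(1+d^2)$, this is $v$ with its component $i(j')$ multiplied by $\omega$. It thus encodes the updated counter values.

If two transitions leave $q$, the minimum above equals

$$\rho^2\Big[\frac{d^2}{1+d^2}\|v\|^2+\Big(\frac{4d^2}{1+4d^2}-\frac{d^2}{1+d^2}\Big)v_{i(j')}^2\Big].$$

All other components contribute equally to the two squared distances. For the labels, this holds because both transitions differ from $j$. The nearer set is therefore the one with the smaller $v_{i(j')}$, which is the choice of the machine.

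*Step 2: The projection onto $\tilde X$ is the lift of this point.* Fix $\Lambda$ so large that Lemma 4.3 applies and

$$\Lambda(1/\sigma_2-1)\ge60B^2/\sigma_1+1.$$

All lifts of $T$ have the height $z_T=\Lambda+\frac1{10}$, and $\hat z-z_T>60B^2/\sigma_1$.

A point $m'\in S$ has distance at most $2B(1-r')$ from $T$. Together with (13), this shows that

$$z_T-z\ge\frac{\operatorname{dist}(m,T)}{20B}\qquad\text{for all }(z,m)\in\tilde X.\tag{16}$$

Let $(z,m)$ be a projection of $\hat x$. Since $z\le z_T<\hat z$, comparison with the lifts of $T$ and (15) give

$$\|m-\hat m\|\le\operatorname{dist}(\hat m,T)\le B/\sigma_1.$$

A nearest point $m''\in T$ to $m$ therefore satisfies $\|m''-\hat m\|\le3B/\sigma_1$. By (16) and (14), with $L=1/(20B)$, we obtain $(z,m)=(z_T,m'')$.

Every projection is thus a lift of a point of $T$. Among these lifts, Step 1 identifies the unique nearest one. □

### 4.3 Proof of the main result

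**Proof of Theorem 4.1.** Part (a) is Lemma 4.2.

For (b), choose a rational vector $v\in(0,d)^4$ that encodes $(2^n,0)$. Let $x^0(n)$ be $t_0$ times the end point over $S_{j_0}$ whose register at the initial state is $v$. This point is computable from $n$.

By Lemmas 4.5 and 4.4 and induction, all projections are unique and every inner loop stops at a local minimizer. Each outer iteration performs one transition of the machine.

If $n\notin U$, the machine never halts. Then $x^k/t_k$ stays in the bounded set of lifts of the polytopes $P_j$ with $j\ne*$, and $x^k\to0$.

If $n\in U$, then $x^k/t_k$ is the end point over $S_*$ for all large $k$. Hence $x^k=x^*+O(t_k)$. □

**Corollary 4.6** *Fix one of the four schemes and a rational $\sigma\in(0,1)$, and run Algorithm 1 with $t_k=\sigma^k$ and $s_{k,i}=t_k$. There is a rational linear MPCC, satisfying MPCC-MFCQ everywhere and having a unique solution $x^*$, such that:*

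*(a) no algorithm decides whether a given rational starting point leads to $x^*$;*

*(b) no computable function of the starting point bounds, for the runs that converge to $x^*$, the number of outer iterations needed to come within distance $1/2$ of $x^*$.*

**Proof.** Apply Theorem 4.1 with $\sigma_1=\sigma_2=\sigma$, $t_0=1$ and an undecidable set $U$. This gives (a).

The iterates from $x^0(n)$ are rational and computable. Until the machine halts, their $y$-component is at most $t_k$. By prefixing idle transitions, we may assume that it does not halt while $t_k\ge1/2$. Also $\|x^k-x^*\|\ge\max\{1-t_k,\,2t_k\}>1/2$ before halting, because $\eta=2t_k$. A bound as in (b) would therefore decide $U$. □

**Remark 4.7** (a) For the Lin–Fukushima scheme, the label pairs of $x^k$ lie on the hyperbola $ab=t_k^2$, so $x^k\notin X(\sigma t_k)$. The adaptive parameter rule of [8] therefore gives $t_{k+1}=\sigma t_k$ on these runs. In particular, the value $\sigma=0.01$ used there is covered.

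(b) The limit is the same for all starting points near $x^0(n)$. The estimates that determine the first projection hold with slack, the first transition involves no choice, and (8) is an open condition. For $n\notin U$, the spurious point thus attracts an open set of starting points.

## 5 Final Remarks

MPCC-MFCQ guarantees that the Lin–Fukushima method has C-stationary limits. Even for linear data, however, it is $\exists\mathbb R$-hard to decide whether one of these limits can be spurious. With the solver of Algorithm 1, no decidable condition on the data and the starting point is both necessary and sufficient for convergence to a local minimizer. Schemes designed to have M-stationary limits share this property.

Our examples are degenerate worst cases and rely on exact arithmetic and on $t_k\to0$. They do not conflict with the good behaviour of relaxation methods on test collections.

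Theorem 4.1 also uses exact projections onto the nonconvex set $X(t)$. Some specification of the solver is unavoidable, since first-order questions about the set of all possible limits are decidable. We do not know whether undecidability persists when the subproblems are solved by a globalized SQP or interior-point method.

## References

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow: *The art gallery problem is $\exists\mathbb R$-complete.* Proceedings of STOC 2018; arXiv:1704.06969, Definition 5 and Theorem 7.

[2] R. Andreani, G. Haeser, L.D. Secchin, and P.J.S. Silva: *New sequential optimality conditions for mathematical programs with complementarity constraints and algorithmic consequences.* SIAM Journal on Optimization 29, 2019, pp. 3201–3230.

[3] E. Balas: *Disjunctive programming: Properties of the convex hull of feasible points.* Discrete Applied Mathematics 89, 1998, pp. 3–44.

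[4] V.D. Blondel, O. Bournez, P. Koiran, C.H. Papadimitriou, and J.N. Tsitsiklis: *Deciding stability and mortality of piecewise affine dynamical systems.* Theoretical Computer Science 255, 2001, pp. 687–696.

[5] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter: *Geometric and computational hardness of bilevel programming.* arXiv:2407.12372, 2024.

[6] P.W. Goldberg, C.H. Papadimitriou, and R. Savani: *The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions.* ACM Transactions on Economics and Computation 1, 2013; arXiv:1006.5352.

[7] H. Günzel: *Stationary point sets: Convex quadratic optimization is universal in nonlinear optimization.* arXiv:1210.6817, 2012.

[8] T. Hoheisel, C. Kanzow, and A. Schwartz: *Improved convergence properties of the Lin-Fukushima-regularization method for mathematical programs with complementarity constraints.* Preprint 297, Institute of Mathematics, University of Würzburg, 2010.

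[9] T. Hoheisel, C. Kanzow, and A. Schwartz: *Theoretical and numerical comparison of relaxation methods for mathematical programs with complementarity constraints.* Mathematical Programming 137, 2013, pp. 257–288.

[10] A. Kadrani, J.-P. Dussault, and A. Benchakroun: *A new regularization scheme for mathematical programs with complementarity constraints.* SIAM Journal on Optimization 20, 2009, pp. 78–103.

[11] C. Kanzow and A. Schwartz: *A new regularization method for mathematical programs with complementarity constraints with strong convergence properties.* SIAM Journal on Optimization 23, 2013, pp. 770–798.

[12] C. Kanzow and A. Schwartz: *The price of inexactness: Convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited.* Mathematics of Operations Research 40, 2015, pp. 253–275.

[13] P. Koiran, M. Cosnard, and M. Garzon: *Computability with low-dimensional dynamical systems.* Theoretical Computer Science 132, 1994, pp. 113–128.

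[14] S. Lämmel and V. Shikhman: *On stability of the Scholtes regularization for mathematical programs with complementarity constraints.* arXiv:2501.07383, 2025.

[15] G.H. Lin and M. Fukushima: *A modified relaxation scheme for mathematical programs with complementarity constraints.* Annals of Operations Research 133, 2005, pp. 63–84.

[16] M.L. Minsky: *Computation: Finite and Infinite Machines.* Prentice-Hall, Englewood Cliffs, NJ, 1967.

[17] S. Scholtes: *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints.* SIAM Journal on Optimization 11, 2001, pp. 918–936.
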